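# A Short Proof of the Convex Level Sets Theorems for Signed Choquet Integrals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Wei (2020) determined the signed Choquet integrals that have convex level sets (CxLS), either alone, on a domain containing all distributions with at most three support points, or jointly with a Value-at-Risk, on the bounded discrete distributions. We prove both theorems in full by one elementary argument. The CxLS property forces the normalized midpoint errors of the distortion function on two non-overlapping intervals to cancel. Comparing three intervals shows that, apart from a possible break at the level of the Value-at-Risk, this function is affine or has at most two steps. No continuity, differentiability or monotonicity has to be established, and no earlier characterization is used. The same argument recovers the description of the spectral risk measures that are co-elicitable with a Value-at-Risk on bounded distributions with a unique quantile at that level.

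**Keywords:** convex level sets, signed Choquet integrals, quantiles, Expected Shortfall, Jensen's equation

## 1 Introduction

Forecasts of a risk functional can be ranked by their average scores when the functional is elicitable, meaning that it is the unique minimizer of an expected score. Expected scores are affine in the distribution, so elicitability implies the following property, which goes back to Osband (1985); see also Gneiting (2011).

**Definition 1.1.** Let $\mathcal M$ be a set of distributions on $\mathbb R$. A map $\rho:\mathcal M\to\mathbb R^d$ has *convex level sets (CxLS)* on $\mathcal M$ if, whenever it takes the same value at $F,G\in\mathcal M$, it also takes that value at each mixture $\lambda F+(1-\lambda)G$, $\lambda\in(0,1)$, that belongs to $\mathcal M$.

Kou and Peng (2016) found the increasing Choquet integrals with CxLS, and Wang and Ziegel (2015) shortened their proof. Wang and Wei (2020) removed monotonicity in their Theorem 3.2, and classified the pairs formed by a signed Choquet integral and a Value-at-Risk (VaR) in their Theorem 5.3. Their proof has four stages. First, three functional equations are analyzed to bound the distortion function. Second, one of them is integrated to obtain smoothness and then differentiated, following Wang and Ziegel. Third, the resulting one-dimensional theorem is applied on each side of the quantile, through a family of truncations on the lower side. Finally, the possible combinations of the two sides are tested on several families of distributions. We know of no other published proof of the two-dimensional theorem.

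This paper proves the two theorems together, from a single family of three-point distributions. For a distortion function $h$ and an interval $J=[u,v]$ with $h(u)\ne h(v)$, put

$$
\theta(J)=\frac{2h\left(\frac{u+v}{2}\right)-h(u)-h(v)}{|h(v)-h(u)|}.
$$

The CxLS property gives $\theta(J)=-\theta(K)$ when $J$ and $K$ do not overlap. This remains true in dimension two, provided that the distortion function of the VaR is constant on each of the two intervals. Three numbers that are pairwise opposite must vanish, so three such intervals lead to Jensen's equation and make $h$ piecewise affine. Otherwise $h$ has at most two steps, and the same identity determines their possible positions and signs.

The quantity $\theta$ and the two-interval comparison are not new. In the study of quasi-convexity in mixtures, the comparison appears as an inequality in Wakker (1994, Lemma 26) and, for non-monotone $h$, in Wang and Wu (2025, Lemma 5); see also Wakker and Yang (2019, 2021). Wang and Wu classify real-valued quasi-convex functionals with the help of theorems of Debreu and Koopmans (1982), whose convexity indices satisfy a similar pairwise inequality. Our contribution is to use the comparison as an identity inside a level set of VaR, and to show that this identity alone yields both classifications. The proofs of the two classifications invoke none of the cited results.

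Section 2 introduces the functionals. Sections 3 and 4 state the two theorems, and Section 5 treats co-elicitability. All proofs are in the Appendix.

### Notation

A distribution $F$ and its distribution function share the same symbol, and $\delta_x$ is the unit mass at $x$. We write $\mathcal M_\infty$ for the distributions with bounded support and $\mathcal M_{\rm dis}$ for the discrete ones among them. The indicator of a set $U$ is $\mathbf 1_U$, and $x_+=\max\{x,0\}$.

## 2 Signed Choquet integrals and examples

Let $\mathcal H$ consist of the functions $h:[0,1]\to\mathbb R$ of bounded variation with $h(0)=0$.

**Definition 2.1.** The *signed Choquet integral* with *distortion function* $h\in\mathcal H$ is

$$
I_h(F)=\int_{-\infty}^0\big(h(1-F(x))-h(1)\big)\,\mathrm dx+\int_0^\infty h(1-F(x))\,\mathrm dx .
$$

It is defined at $F$ when both integrals are finite, as is always the case for $F\in\mathcal M_\infty$.

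The map $h\mapsto I_h$ is linear. Every functional in the classifications is a linear combination of the following ones.

**Example 2.2.**

(i) The mean $\mathbb E$ has distortion function $h(t)=t$.

(ii) For $\alpha\in(0,1]$, the left quantile $\mathrm{VaR}_\alpha(F)=\inf\{x:F(x)\ge\alpha\}$ has distortion function $\mathbf 1_{(1-\alpha,1]}$. In particular, $\text{ess-sup}=\mathrm{VaR}_1$ corresponds to $\mathbf 1_{(0,1]}$.

(iii) For $\alpha\in[0,1)$, the right quantile $\mathrm{VaR}^+_\alpha(F)=\inf\{x:F(x)>\alpha\}$ has distortion function $\mathbf 1_{[1-\alpha,1]}$. In particular, $\text{ess-inf}=\mathrm{VaR}_0^+$ corresponds to $\mathbf 1_{\{1\}}$.

(iv) For $p\in(0,1)$, the Expected Shortfall $\mathrm{ES}_p(F)=\frac1{1-p}\int_p^1\mathrm{VaR}_t(F)\,\mathrm dt$ has distortion function $h(t)=\min\{t/(1-p),1\}$.

## 3 Main result in dimension one

Let $\mathcal H^*$ be the set of distortion functions of the real multiples of

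$$
\mathbb E,\qquad c\,\text{ess-sup}+(1-c)\,\text{ess-inf},\qquad c\,\mathrm{VaR}^+_\alpha+(1-c)\,\mathrm{VaR}_\alpha, \tag{1}
$$

where $c\in[0,1]$ and $\alpha\in(0,1)$. A term with coefficient zero is read as the zero functional.

**Theorem 3.1** (Wang and Wei (2020), Theorem 3.2). *Let $h\in\mathcal H$, and let $I_h$ be defined on a set $\mathcal M$ containing every distribution supported on at most three points. Then CxLS of $I_h$ on $\mathcal M$ is equivalent to $h\in\mathcal H^*$.*

The original statement takes $\mathcal M$ to be convex, which the proof does not require.

## 4 Main result in dimension two

Adding a multiple of $\mathrm{VaR}_p$ to $I_h$ preserves the level sets of $(I_h,\mathrm{VaR}_p)$. Accordingly, each family below has a free coefficient $a$.

**Theorem 4.1** (Wang and Wei (2020), Theorem 5.3). *Let $p\in(0,1)$ and $h\in\mathcal H$. The pair $(I_h,\mathrm{VaR}_p)$ has CxLS on $\mathcal M_{\rm dis}$ exactly when $I_h$ has one of the following forms, with real coefficients:*

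(i) $a\mathrm{VaR}_p+I_{h^*}$, *where* $h^*\in\mathcal H^*$;

(ii) $a\mathrm{VaR}_p+b\,\mathbb E+c\,\mathrm{ES}_p$;

(iii) $a\mathrm{VaR}_p+b\,\mathrm{VaR}_p^++c\,\text{ess-sup}$, *where* $bc>0$;

(iv) $a\mathrm{VaR}_p+b\,\mathrm{VaR}_p^++c\,\text{ess-inf}$, *where* $bc<0$.

The proof explains the exceptional forms (iii) and (iv). Sliding a short interval across a step of $h$ reverses the sign of $\theta$, which the identity $\theta(J)=-\theta(K)$ forbids if there is a second step elsewhere. Two separated steps must therefore lie where sliding is blocked, namely at $0$, $1-p$ or $1$. These positions give ess-sup, $\mathrm{VaR}_p^+$ and ess-inf.

## 5 Co-elicitability with a VaR

**Definition 5.1.** Real-valued functionals $\rho_1$ and $\rho_2$ are *co-elicitable* on $\mathcal M$ if there is a function $S:\mathbb R^3\to\mathbb R$ such that, for each $F\in\mathcal M$, the expected score $\int S(x_1,x_2,y)\,\mathrm dF(y)$ is finite and has the unique minimizer $(x_1,x_2)=(\rho_1(F),\rho_2(F))$.

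A *spectral risk measure* is a functional $I_h$ on $\mathcal M_\infty$ with $h$ increasing and concave and $h(1)=1$. A jump of $h$ at $0$ is allowed. Let

$$
\mathcal M_\infty^*(p)=\{F\in\mathcal M_\infty:\mathrm{VaR}_p(F)=\mathrm{VaR}_p^+(F)\}.
$$

**Theorem 5.2** (Wang and Wei (2020), Theorem 6.9). *Let $p\in(0,1)$. The spectral risk measures co-elicitable with $\mathrm{VaR}_p$ on $\mathcal M^*_\infty(p)$ are precisely $a\mathrm{ES}_p+(1-a)\mathbb E$, $a\in[0,1]$.*

The original proof transfers CxLS from $\mathcal M_\infty^*(p)$ to $\mathcal M_{\rm dis}$ by approximation. This step is unnecessary here, because the test distributions can be chosen in $\mathcal M_\infty^*(p)$.

## 6 Discussions

The necessity parts of Theorems 3.1 and 4.1 use only equal-weight mixtures of two distributions on a common set of at most three points. Bounded variation enters only through the boundedness of $h$.

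The treatment of the pair relies on the distortion function of $\mathrm{VaR}_p$ being piecewise constant. It does not settle the classification of general pairs $(I_h,I_g)$, which Wang and Wei (2020) left open.

## A Proofs of the main results

### A.1 Two technical lemmas

Throughout this subsection, $h\in\mathcal H$ and one of the following hypotheses holds. Each comes with one or two intervals, called *cells*. The third is needed only for Theorem 5.2.

| | Hypothesis | Cells |
|---|---|---|
| (S1) | $I_h$ has CxLS on a set $\mathcal M$ as in Theorem 3.1 | $[0,1]$ |
| (S2) | $(I_h,\mathrm{VaR}_p)$ has CxLS on $\mathcal M_{\rm dis}$ | $[0,1-p]$ and $(1-p,1]$ |
| (S3) | $(I_h,\mathrm{VaR}_p)$ has CxLS on $\mathcal M^*_\infty(p)$ | $[0,1-p)$ and $(1-p,1]$ |

A *segment* is an interval $J=[u,v]$, $u<v$, contained in a cell. Two segments *overlap* if their interiors meet. Write

$$
\Delta(J)=|h(v)-h(u)|,\qquad D(J)=2h\left(\tfrac{u+v}2\right)-h(u)-h(v).
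$$

If $\Delta(J)>0$, we call $J$ *active* and set $\theta(J)=D(J)/\Delta(J)$.

The first lemma adapts the comparison of Wakker (1994) and Wang and Wu (2025).

**Lemma A.1.** *Any two non-overlapping segments $J$ and $K$, in the same cell or not, satisfy*

$$
\Delta(K)D(J)+\Delta(J)D(K)=0. \tag{2}
$$

*In particular, $\theta(J)=-\theta(K)$ if both are active.*

*Proof.* Assume that $J$ lies to the left of $K$, and put $A=\Delta(K)$ and $B=\Delta(J)$. For $(s,t)\in J\times K$, let

$$
F_{s,t}=(1-t)\delta_0+(t-s)\delta_B+s\,\delta_{A+B}.
$$

Its survival function equals $t$ on $[0,B)$ and $s$ on $[B,A+B)$, so

$$
I_g(F_{s,t})=Ag(s)+Bg(t)\qquad\text{for all }g\in\mathcal H. \tag{3}
$$

Under (S2) or (S3), the distortion function of $\mathrm{VaR}_p$ is constant on each cell. By (3), $\mathrm{VaR}_p(F_{s,t})$ then does not depend on $(s,t)$. Under (S3), the distortion functions of $\mathrm{VaR}_p$ and $\mathrm{VaR}_p^+$ agree on the cells, so (3) also gives $F_{s,t}\in\mathcal M_\infty^*(p)$.

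Label the endpoints $s_0,s_1$ of $J$ and $t_0,t_1$ of $K$ so that $h(s_1)-h(s_0)=B$ and $h(t_0)-h(t_1)=A$. Then $I_h(F_{s_0,t_0})=I_h(F_{s_1,t_1})$ by (3). The equal-weight mixture of these two distributions is $F_{\bar s,\bar t}$, where $\bar s$ and $\bar t$ are the midpoints of $J$ and $K$. Hence CxLS gives

$$
0=2I_h(F_{\bar s,\bar t})-I_h(F_{s_0,t_0})-I_h(F_{s_1,t_1})=AD(J)+BD(K).\qquad\square
$$

Each cell is partitioned into *plateaus*, the maximal subintervals on which $h$ is constant. A plateau may be a single point. A cell with $n+1$ plateaus is said to contain $n$ *steps*, where $n$ may be infinite.

**Lemma A.2.** *Either $h$ is affine on each cell, or the cells contain at most two steps in total.*

*Proof.* Suppose that there are at least three steps. If $x<y$ lie in different plateaus of one cell, then $h$ is not constant on $[x,y]$, so $[x,y]$ contains an active segment. Choose points from distinct plateaus and apply this to consecutive points in each cell. This gives three non-overlapping active segments $J_1,J_2,J_3$, numbered from left to right.

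By Lemma A.1, $\theta(J_i)=-\theta(J_j)$ for all $i\ne j$. Thus $D(J_1)=D(J_2)=D(J_3)=0$. A segment $J$ no longer than $J_2$ cannot overlap both $J_1$ and $J_3$. Applying (2) to $J$ and one of these that it does not overlap, we obtain

$$
D(J)=0\qquad\text{for every segment }J\text{ no longer than }J_2. \tag{4}
$$

This is Jensen's equation, whose bounded solutions are classically known to be affine. For completeness, fix a segment $J$ as in (4), and subtract from $h$ the affine function that agrees with it at the endpoints of $J$. Call the difference $f$, and let $M=\sup_J|f|<\infty$. Each interior point $x$ of $J$ is the midpoint of a nearest endpoint and some $y\in J$, so (4) gives $f(x)=f(y)/2$. Hence $M\le M/2$, and $f=0$ on $J$. Since $h$ is affine on all segments no longer than $J_2$, it is affine on each cell. $\square$

### A.2 Proofs in Sections 3 and 4

*Proof of necessity in Theorems 3.1 and 4.1.* Assume (S1) or (S2), and consider the two alternatives in Lemma A.2.

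**The affine case.** Under (S1), $h(t)=h(1)t$, so $h\in\mathcal H^*$. Under (S2), the functions that vanish at $0$ and are affine on both cells form a three-dimensional space. The distortion functions of $\mathrm{VaR}_p$, $\mathbb E$ and $\mathrm{ES}_p$ are linearly independent members of this space, so $I_h$ has form (ii).

**The case of at most two steps.** Under (S2), first subtract a multiple of $\mathbf 1_{(1-p,1]}$ so that $h$ has the same value on the last plateau of $[0,1-p]$ and the first plateau of $(1-p,1]$. This changes $I_h$ by a multiple of $\mathrm{VaR}_p$, which affects neither the hypothesis, the plateaus nor the conclusion. In both settings we now have

$$
h=\sum_{i=1}^n b_i\mathbf 1_{U_i},\qquad n\le2,\quad b_i\neq0 .
$$

The sets $U_i$ are distinct, and each is either $(\alpha_i,1]$ with $\alpha_i\in[0,1)$ or $[\alpha_i,1]$ with $\alpha_i\in(0,1]$. Under (S2), none equals $(1-p,1]$. If $n\le1$, then $h\in\mathcal H^*$, so let $n=2$.

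Say that a segment *crosses* $U_i$ if its right endpoint is in $U_i$ and its left endpoint is not. If $J$ crosses $U_i$ but not the other set, then

$$
\theta(J)=\begin{cases}\ \ \operatorname{sgn}b_i&\text{if the midpoint of $J$ is in }U_i,\\ -\operatorname{sgn}b_i&\text{otherwise.}\end{cases} \tag{5}
$$

Take $J_i=[\alpha_i-\epsilon,\alpha_i]$ if $U_i$ is closed, and $J_i=[\alpha_i,\alpha_i+\epsilon]$ otherwise. For small $\epsilon>0$, these are non-overlapping segments, and $J_i$ crosses only $U_i$. The midpoint of $J_i$ is outside $U_i$ exactly when $U_i$ is closed. Since $\theta(J_1)=-\theta(J_2)$, it follows from (5) that

$$
b_1b_2>0\iff\text{exactly one of }U_1,U_2\text{ is closed}. \tag{6}
$$

If $\alpha_1=\alpha_2$, the two sets are $[\alpha_1,1]$ and $(\alpha_1,1]$, with $\alpha_1\in(0,1)$. By (6), $I_h$ is a multiple of the last functional in (1), at level $1-\alpha_1$. Thus $h\in\mathcal H^*$.

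If $\alpha_1\ne\alpha_2$, both points must be endpoints of cells. Indeed, suppose that $\alpha_1$, say, is not. For small $\epsilon$, the intervals $[\alpha_1-\epsilon,\alpha_1+2\epsilon]$ and $[\alpha_1-2\epsilon,\alpha_1+\epsilon]$ are segments that cross only $U_1$ and do not overlap $J_2$. Their values of $\theta$ have opposite signs by (5), whereas both equal $-\theta(J_2)$ by Lemma A.1. This is a contradiction.

Consequently, $U_1$ and $U_2$ are among $(0,1]$, $\{1\}$ and, under (S2) only, $[1-p,1]$. Rule (6) gives the following possibilities.

| Sets | Functionals | Sign of $b_1b_2$ | Conclusion |
|---|---|---|---|
| $(0,1]$, $\{1\}$ | ess-sup, ess-inf | positive | $h\in\mathcal H^*$ |
| $[1-p,1]$, $(0,1]$ | $\mathrm{VaR}_p^+$, ess-sup | positive | form (iii) |
| $[1-p,1]$, $\{1\}$ | $\mathrm{VaR}_p^+$, ess-inf | negative | form (iv) |

Under (S1), every case has given $h\in\mathcal H^*$. Under (S2), the cases with $h\in\mathcal H^*$ give form (i) once the multiple of $\mathrm{VaR}_p$ is restored. $\square$

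For the converse we follow the verification of forms (ii)–(iv) in Wang and Wei (2020), arranged so that it also covers (1).

*Proof of sufficiency in Theorems 3.1 and 4.1.* Fix $F$, $G$ and $H=\lambda F+(1-\lambda)G$ in the domain, with $\lambda\in(0,1)$. Say that a real-valued functional $\phi$ is *of max type* if $\phi(H)=\max\{\phi(F),\phi(G)\}$. Nonnegative multiples preserve this property. If $\phi$ and $\psi$ are of max type and $\phi-\psi$ equals $d$ at both $F$ and $G$, then

$$
\phi(H)=\max\{\psi(F)+d,\ \psi(G)+d\}=\psi(H)+d, \tag{7}
$$

so $\phi-\psi$ equals $d$ at $H$ as well.

The support of $H$ is the union of the supports of $F$ and $G$. Hence $\text{ess-sup}$ and $-\text{ess-inf}$ are of max type whenever they are finite.

For $\alpha\in(0,1)$, the functionals $\mathrm{VaR}_\alpha$ and $-\mathrm{VaR}^+_\alpha$ are of max type if the intervals $[\mathrm{VaR}_\alpha,\mathrm{VaR}_\alpha^+]$ of $F$ and $G$ share a point $r$. Indeed, $F(x)$ and $G(x)$ are then both at most $\alpha$ for $x<r$, and both at least $\alpha$ for $x\ge r$. Therefore

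$$
\{H\ge\alpha\}=\{F\ge\alpha\}\cap\{G\ge\alpha\},\qquad \{H>\alpha\}=\{F>\alpha\}\cup\{G>\alpha\},
$$

and the claim follows by taking the infima of these half-lines.

For Theorem 3.1, suppose that one of the functionals in (1) agrees at $F$ and $G$. The mean is affine, so it keeps its value at $H$. Each of the other two is a difference of functionals of max type; for the last one, its common value serves as $r$. Thus (7) applies. Real multiples inherit CxLS.

For Theorem 4.1, suppose that $I_h(F)=I_h(G)$ and $\mathrm{VaR}_p(F)=\mathrm{VaR}_p(G)=r$. Then $\mathrm{VaR}_p$ and $-\mathrm{VaR}_p^+$ are of max type. In particular, $\mathrm{VaR}_p(H)=r$, and we may take $a=0$. Form (i) has just been treated. The sign conditions in (iii) and (iv) make $I_h$ a difference of two functionals of max type, so (7) applies again. Finally, form (ii) is affine on the level set $\{\mathrm{VaR}_p=r\}$, since on that set

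$$
\mathrm{ES}_p(F)=r+\frac1{1-p}\int_0^1(\mathrm{VaR}_t(F)-r)_+\,\mathrm dt=r+\frac1{1-p}\int(x-r)_+\,\mathrm dF(x).\qquad\square
$$

### A.3 Proofs in Section 5

*Proof of Theorem 5.2.* Let $\rho=I_h$ be spectral and co-elicitable with $\mathrm{VaR}_p$ on $\mathcal M_\infty^*(p)$, with score $S$. A common minimizer of two expected scores also minimizes their mixtures, so (S3) holds and Lemma A.2 applies. Being increasing and concave, $h$ is continuous on $(0,1]$.

If $h$ is affine on both cells, continuity at $1-p$ gives $h(t)=a\min\{t/(1-p),1\}+bt$. Concavity gives $a\ge0$, monotonicity gives $b\ge0$, and $a+b=h(1)=1$. This is the required form.

Otherwise $h$ takes finitely many values, so $h=1$ on $(0,1]$ and $\rho=\text{ess-sup}$. We exclude this by a continuity argument of the kind used by Brehmer and Strokorb (2019). For $0\le\epsilon<1-p$, the distribution $F_\epsilon=(1-\epsilon)\delta_0+\epsilon\delta_1$ belongs to $\mathcal M^*_\infty(p)$. The pair $(\rho,\mathrm{VaR}_p)$ equals $(0,0)$ at $F_0$ and $(1,0)$ at every other $F_\epsilon$. Hence the affine function

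$$
\epsilon\mapsto\int\big(S(1,0,y)-S(0,0,y)\big)\,\mathrm dF_\epsilon(y)
$$

is positive at $0$ and negative on $(0,1-p)$, which is impossible.

Conversely, let $\rho=a\mathrm{ES}_p+(1-a)\mathbb E$ with $a\in[0,1]$, and put $\ell(x,y)=x+(y-x)_+/(1-p)$. By Rockafellar and Uryasev (2002), for $F$ with finite mean, the function $x\mapsto\int\ell(x,y)\,\mathrm dF(y)$ has minimum $\mathrm{ES}_p(F)$, attained exactly on $[\mathrm{VaR}_p(F),\mathrm{VaR}_p^+(F)]$. We use the score

$$
S(x_1,x_2,y)=\ell(x_2,y)+e^{-x_1}\big(a\,\ell(x_2,y)+(1-a)y-x_1-1\big),
$$

which is of the type given by Fissler and Ziegel (2016) and Wang and Wei (2020, Proposition 6.10). Let $F\in\mathcal M^*_\infty(p)$. Since $1+ae^{-x_1}>0$, for each $x_1$ the expected score is minimized only at $x_2=\mathrm{VaR}_p(F)$. Its value there is $\mathrm{ES}_p(F)+e^{-x_1}(\rho(F)-x_1-1)$. The derivative of this expression is $e^{-x_1}(x_1-\rho(F))$, so its unique minimizer is $x_1=\rho(F)$. $\square$
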